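# Sharp Step-Size Bounds for Adaptive Filtering Algorithms Based on the Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayin, Vanli and Kozat argued from approximate energy relations that the least mean logarithmic square (LMLS) algorithm tolerates larger step sizes than the least mean square (LMS) algorithm. We determine its stability limit exactly, for independent Gaussian regressors and noise and with no assumption on the error signal. In the mean-square sense the two algorithms have the same limit. A long LMLS filter can nevertheless operate far beyond it. We find the sharp step-size bound below which, for every input covariance, the error stays bounded for a time exponential in the effective rank. This bound exceeds that of LMS exactly when the design parameter times the initial mean-square error is less than one. The analysis covers a general class of error nonlinearities. With $p$ white inputs, the lifetime is $e^{\Theta(p)}$ for LMLS and $e^{\Theta(p^{1/3})}$ for the least mean fourth (LMF) algorithm. Finally, we resolve the transition at the LMLS bound. It has width $p^{-2/3}$, the lifetime within it has an explicit limit law on the scale $p^{4/3}$, and the finite-horizon correction to the bound has an explicit constant. These limits are the same for all inputs of bounded eigenvalue spread.

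## I. Introduction

Adaptive filters that minimize a higher power of the error can improve on the LMS trade-off between convergence rate and steady-state error, at a cost in stability. The LMF algorithm [2] has a positive probability of divergence for Gaussian inputs at every step size [3], and approximate models show that its useful range depends on the noise and the initialization [4].

The relative logarithmic cost of Sayin, Vanli and Kozat [1] addresses this problem. It yields the LMLS algorithm and the least logarithmic absolute difference (LLAD) algorithm. Following Al-Naffouri and Sayed [5], the analysis in [1] assumes that the error is Gaussian and that its squared nonlinearity is uncorrelated with the regressor energy. Its stability result is the one-step descent condition $\mu\operatorname{Tr}R\le\inf_{z\in\Omega}\Psi(z)$, where $\Omega$ is an interval of error levels and $\Psi$ is defined in (3) below. From this, [1] concludes that LMLS extends the LMS bound. The condition does not locate the step size at which the filter fails.

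The closest rigorous work concerns high-dimensional stochastic gradient descent [7]–[9]. Collins-Woodfin et al. [7] prove deterministic limits for learning curves and identify $\Psi$ as the instantaneous descent threshold. Marshall et al. [8] treat clipped errors in terms of the effective rank and write the limit as a time-changed Volterra equation, a representation we also use. These limit theorems cover a number of iterations proportional to the dimension, up to logarithms. Exponential transition times have been obtained in fixed dimension as the step size vanishes [10]. Our question involves exponentially long times, growing dimension, and step sizes at which the second moment diverges.

Our contributions are as follows:

1. We find the sharp step-size bound that holds uniformly over input covariances. For a filter started at the optimum, it is the *supremum* of $\Psi$ (Theorem 1).
2. Below the bound, we determine the logarithm of the lifetime up to constant factors, with no condition on the eigenvalue spread (Theorem 1).
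3. Near the LMLS bound, we obtain the limit law of the lifetime and the exact constant in its exponential growth (Theorem 2).
4. We prove that the mean-square stability regions of LMLS and LMS coincide, including at the boundary (Theorem 3).

Section II gives the model, and Section III evaluates the critical step sizes. Section IV contains the lifetime theorems. Section V compares the algorithms, Section VI gives numerical values, and Section VII concludes. Two proofs are placed in the appendices.

**Notation:** We write $\|v\|_\Sigma^2=v^T\Sigma v$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Expectation given the data before time $t$ is $E_t$. Positive constants $c,C$ may change from line to line. They may depend on the nonlinearity, the noise variance, $\mu\operatorname{Tr}R$ and the error levels under consideration. Unless stated otherwise, they do not depend on $p$, $R$ or the initial weights.

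## II. Logarithmic Cost and the Lifetime of a Filter

We observe $d_t=w_o^Tx_t+n_t$ with $w_o\in\mathbb R^p$. From a deterministic $w_0$, the filter runs
$$w_{t+1}=w_t+\mu x_tg(e_t),\qquad e_t=d_t-w_t^Tx_t. \tag{1}$$
The cost $f-\alpha^{-1}\ln(1+\alpha f)$ of [1], with $\alpha>0$ and $f=e^2$ or $f=|e|$, gives up to a constant factor
$$g_{\rm LMLS}(e)=\frac{\alpha e^3}{1+\alpha e^2},\qquad g_{\rm LLAD}(e)=\frac{\alpha e}{1+\alpha|e|}.$$

We make two assumptions throughout. The first is Assumption 1 of [1]. The other five assumptions of that paper are not used.

*Assumption 1:* The sequences $x_t\sim N(0,R)$ and $n_t\sim N(0,\sigma^2)$ are i.i.d. and mutually independent. Here $\sigma>0$, and $R$ has eigenvalues $\lambda_i>0$.

*Assumption 2:* The function $g$ is odd. On $(0,\infty)$ it is positive and nondecreasing, and $g(e)/e$ is monotone. For some $m\ge1$, $|g(e)|\le C(1+|e|)^m$. If $m>1$, then also $g(e)\ge ce^m$ for $e\ge1$.

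Put $v_t=w_o-w_t$. The excess mean-square error of the current weights, and the *lifetime* at level $L$, are the random variables
$$\zeta_t=\|v_t\|_R^2,\qquad T_L=\min\{t:\zeta_t>L\}.$$
The normalized step size and the relevant measures of dimension are
$$\gamma=\mu\operatorname{Tr}R,\quad r=\frac{\operatorname{Tr}R}{\lambda_{\max}},\quad r_2=\frac{(\operatorname{Tr}R)^2}{\operatorname{Tr}R^2},\quad S=\min\{r^{2/(m+1)},r_2^{1/m}\}. \tag{2}$$
Thus $1\le S\le r\le r_2$. If $m=1$, then $S$ equals the effective rank $r$. For white input, $S=p^{1/m}$.

**Remark 2.1:** Rotating and rescaling the coordinates leaves $\zeta_t$ and the quantities in (2) unchanged. In all proofs we therefore take $R$ diagonal, $\operatorname{Tr}R=1$ and $\mu=\gamma$.

## III. Critical Step Sizes

For $z\ge0$, let $s=z+\sigma^2$ and $e\sim N(0,s)$. Define the smooth functions
$$h_G(z)=\frac{E[eg(e)]}{s},\quad h_U(z)=E[g(e)^2],\quad \Psi(z)=\frac{2zh_G(z)}{h_U(z)},\quad \Phi(z)=\frac{\gamma h_U(z)}{2h_G(z)}. \tag{3}$$
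The first two are evaluated in closed form in [1]. Although $e_t$ is generally not Gaussian, it is Gaussian given the past. Moreover, $x_t-Rv_te_t/(\zeta_t+\sigma^2)$ is conditionally independent of $e_t$. This gives the exact identities
$$E_t[g(e_t)x_t]=h_G(\zeta_t)Rv_t,\qquad E_t[g(e_t)^2x_tx_t^T]=h_U(\zeta_t)R+h_3(\zeta_t)Rv_tv_t^TR, \tag{4}$$
where $h_3(z)=\operatorname{Cov}(e^2,g(e)^2)/s^2\ge0$.

For an initial error level $z_0\ge0$, define the *critical step size*
$$\Gamma(z_0)=\sup_{z>z_0}\frac{2(z-z_0)h_G(z)}{h_U(z)}. \tag{5}$$
Then $\gamma<\Gamma(z_0)$ if and only if $z_0+\Phi(z)<z$ for some $z$. Also, $\Gamma(0)=\sup\Psi$.

**Lemma 1:** *The function $\Phi$ is nondecreasing.*

*Proof:* Write $\langle f\rangle=E[e^2f(e)]/E[f(e)]$. Differentiating the Gaussian density gives
$$\frac{d\ln\Phi}{d\ln s}=1+\frac{\langle g^2\rangle-\langle eg\rangle}{2s}.$$
By Chebyshev's association inequality, $\langle f_1\rangle\ge\langle f_2\rangle$ whenever $f_1/f_2$ is nondecreasing in $|e|$. If $g(e)/e$ is nondecreasing, then $\langle g^2\rangle\ge\langle eg\rangle$. Otherwise, $\langle g^2\rangle\ge\langle1\rangle=s$ and $\langle eg\rangle\le\langle e^2\rangle=3s$. In both cases the derivative is nonnegative. $\square$

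### A. The LMLS Algorithm

**Lemma 2:** *For LMLS, put $\rho=\alpha(\sigma^2+z_0)$. If $\rho\ge1$, then $\Gamma(z_0)=2$. If $\rho<1$, then $\Gamma(z_0)>2$ and*
$$2+\frac{(1-5\rho)_+^2}{10\rho}\le\Gamma(z_0)\le2+\frac{(1-\rho)^2}{6\rho}. \tag{6}$$
*As $\rho\to0$, $\rho\,\Gamma(z_0)\to1/10$. If $\alpha\sigma^2<1$, then $\Psi$ has a unique local maximizer $z_*>0$. It is the unique global maximizer, and $\Psi''(z_*)<0$.*

*Proof:* Put $y=\alpha e^2$. Gaussian integration by parts gives $h_G=E[g']=E[(3y+y^2)/(1+y)^2]$. Since $(z-z_0)h_G=E[eg]-(\rho/\alpha)h_G$,
$$2(z-z_0)h_G-\gamma h_U=\frac1\alpha E\left[\frac{y\,Q(y)}{(1+y)^2}\right],\qquad Q(y)=(2-\gamma)y^2+2(1-\rho)y-6\rho. \tag{7}$$
The ratio in (5) tends to $2$ as $z\to\infty$. Take $\gamma=2$ in (7). If $\rho\ge1$, then $Q<0$, so $\Gamma(z_0)=2$. If $\rho<1$, the expectation tends to $2(1-\rho)>0$, so $\Gamma(z_0)>2$. When $\gamma$ equals the upper bound in (6), $Q$ has zero discriminant and is nonpositive. This proves that bound.

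With $x=\alpha s$, the ratio in (5) is $2(1-\rho/x)B(x)$, where, by the association inequality,
$$B(x)=1+\frac{E[y^2/(1+y)^2]}{E[y^3/(1+y)^2]}\ge1+\frac{E[y^2]}{E[y^3]}=1+\frac1{5x}.$$
Maximizing over $x>\rho$ gives the lower bound in (6). Furthermore, $5xB(x)\to1$ as $x\to0$, and $B(x)\to1$ as $x\to\infty$. Hence $B(x)\le(1+\kappa)/(5x)+C_\kappa$ for every $\kappa>0$. It follows that $\Gamma(z_0)\le(1+\kappa)/(10\rho)+2C_\kappa$, which proves the limit.

Up to a positive factor, (7) is the Laplace transform at $1/(2\alpha s)$ of a function with at most two sign changes. By the rule of signs [13, Part V, Ch. 1], such a transform has at most two real zeros, counted with multiplicity. Thus $\Psi$ takes each value at most twice, with multiplicity. Any local maximum is therefore nondegenerate and is the unique global maximum. One exists when $\alpha\sigma^2<1$, because $\Psi(0)=0$ and $\Psi(\infty)=2<\Gamma(0)$. $\square$

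### B. The LLAD and Conventional Algorithms

For LMS, $(h_G,h_U)=(1,s)$. For LMF with $g=\alpha e^3$, $(h_G,h_U)=(3\alpha s,15\alpha^2s^3)$. For LLAD and the sign algorithm, $h_U\le1$ and $zh_G\to\infty$. Substitution in (5) gives Table I.

**Table I.** Critical step sizes and lifetime scales, with $\rho=\alpha(\sigma^2+z_0)$.

| Algorithm | $m$ | $\Gamma(z_0)$ | $S$ |
|---|---|---|---|
| LMF | 3 | $1/(10\rho)$ | $\min\{r^{1/2},r_2^{1/3}\}$ |
| LMLS | 1 | at least $\max\{2,1/(10\rho)\}$, by Lemma 2 | $r$ |
| LMS | 1 | $2$ | $r$ |
| LLAD, sign | 1 | $\infty$ | $r$ |

## IV. Performance Analysis

### A. Pathwise Energy Relation

We replace the averaged energy recursion of [1], [5] by a relation that holds along individual runs. In the normalization of Remark 2.1, introduce the clock
$$\tau_t=\gamma\sum_{j<t}h_G(\zeta_j).$$
Before $T_L$, its increments lie between two positive constants. For $\tau_t\le u<\tau_{t+1}$, write $v(u)=v_t$ and $\zeta(u)=\zeta_t$. Define the random functions $q_i$ by
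$$q_i'(u)=2\lambda_i\big(\Phi(\zeta(u))-q_i(u)\big),\qquad q_i(0)=0. \tag{8}$$
By Lemma 1, $0\le q_i(u)\le\Phi(L)$ for $u\le\tau_{T_L}$.

**Lemma 3:** *Let $\zeta_0\le L$, and let $\Sigma$ be a fixed diagonal matrix with $0\le\Sigma_{ii}\le\lambda_i$. For $0<\varepsilon\le1$ and integer $T\ge1$, with probability at least $1-CT^2e^{-cS\varepsilon^2}$,*
$$\Big|\,\|v(u)\|_\Sigma^2-\sum_i\Sigma_{ii}\big(v_{0,i}^2e^{-2\lambda_iu}+q_i(u)\big)\Big|\le\varepsilon\qquad\text{for all }u\le\tau_{T\wedge T_L}. \tag{9}$$
*The constants are uniform for $\gamma$ in compact subsets of $(0,\infty)$.*

The proof is in Appendix A.

### B. Sharp Stability Bound

**Theorem 1:** *Fix $z_0\ge0$ and $L\ge z_0$.*

*(a) Let $\gamma<\Gamma(z_0)$. Choose $z_1$ with $z_0+\Phi(z_1)<z_1$, and suppose $L\ge z_1$. For every $p$, every $R$ and every initialization with $\zeta_0\le z_0$,*
$$P\big(e^{cS}<T_L\le e^{CS}\big)\ge1-Ce^{-cS}.$$

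*(b) Let $\gamma>\Gamma(z_0)$. There are covariances with $r\ge p-1$, and initializations with $\zeta_0=z_0$, such that $P(T_L\le Cp)\to1$ as $p\to\infty$.*

*(c) Let $\gamma>\Gamma(0)$. For every $p$, every $R$ and every initialization, $E[T_L]\le C\operatorname{Tr}R/\lambda_{\min}$.*

*Proof: (a), lower bound.* Apply Lemma 3 at level $z_1$, with $\Sigma=R$ and a fixed $\varepsilon<z_1-z_0-\Phi(z_1)$. If $T_{z_1}\le T$, then (9) gives
$$\zeta_{T_{z_1}}\le z_0+\Phi(z_1)+\varepsilon<z_1,$$
a contradiction. Take $T=\lfloor e^{cS}\rfloor$ with $c$ small, and use $T_L\ge T_{z_1}$.

*(a), upper bound.* We show that, from any state with $\zeta_t\le L$, the level is exceeded within $CS$ steps with probability at least $e^{-CS}$. Repeating the attempt $\lceil Se^{CS}\rceil$ times then proves the claim.

Let $\lambda_1=1/r$, $Z=x_{t,1}/\sqrt{\lambda_1}$ and $y_t=\sqrt{\lambda_1}\,v_{t,1}$. Then $y_t^2\le\zeta_t$ and
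$$y_{t+1}=y_t-\gamma Zg(e_t)/r.$$
Given the past, $e_t-y_tZ$ is a centered Gaussian variable independent of $Z$, with variance at least $\sigma^2$. For $M\ge1$, the event $\{M\le Z\le2M,\ e_t\ge M\}$ therefore has conditional probability at least $e^{-CM^2}$. On this event, $y_t$ decreases by at least $\gamma Mg(M)/r$.

If $m=1$, take $M=1$ and repeat the event until exit. This needs at most $Cr=CS$ steps. If $m>1$, a single step with $M=Cr^{1/(m+1)}$ forces exit, with probability at least $\exp(-Cr^{2/(m+1)})$.

For $m>1$ there is a second route. The triangle inequality gives
$$\sqrt{\zeta_{t+1}}\ge\gamma|g(e_t)|\,\|x_t\|_R-\sqrt L.$$
The variable $\|x_t\|_R^2$ has mean $1/r_2$ and second moment at most $3/r_2^2$. By the Paley–Zygmund inequality, it exceeds $1/(2r_2)$ with probability at least $1/12$. Given $x_t$ and the past, $|e_t|\ge M$ has probability at least $P(n_t\ge M)$. Taking $M=Cr_2^{1/(2m)}$ forces exit with probability at least $\exp(-Cr_2^{1/m})$. The better of the two routes gives $e^{-CS}$.

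*(b)* Here $\kappa=\min_{0\le z\le L}(z_0+\Phi(z)-z)$ is positive. Take $R=\operatorname{diag}(\lambda/p,\lambda,\dots,\lambda)$ of trace one, and place $v_0$ on the first axis. Let $q=q_2=\dots=q_p$. For fixed $M$ and $u\le Mp$, up to exit, (9) gives
$$\zeta(u)=z_0+q(u)+O\big(\varepsilon+(M+1)/p\big).$$
For small fixed $\varepsilon$ and large $p$, (8) then yields $q'\ge\lambda\kappa$. Since $q\le\Phi(L)$ and $p\lambda\to1$, exit occurs before $u=Mp$ if $M$ is large enough. This takes $O(p)$ iterations, and the exceptional probability in Lemma 3 tends to zero.

*(c)* Assume $\zeta_0\le L$, since otherwise $T_L=0$. By (4),
$$E_t\|v_{t+1}\|^2-\|v_t\|^2=\gamma h_U(\zeta_t)\big(\gamma-\Psi(\zeta_t)\big)+\gamma^2h_3(\zeta_t)\|Rv_t\|^2. \tag{10}$$
This is at least $c$ for $t<T_L$. Put $\xi_j=\gamma^2g(e_j)^2\|x_j\|^2$, so that $E_j[\xi_j^2]\le C$ for $j<T_L$. Before exit, $\|v_j\|^2\le L/\lambda_{\min}$. Using $\xi_j\le M+\xi_j^2/M$ for the last step, we obtain
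$$cE[t\wedge T_L]\le E\|v_{t\wedge T_L}\|^2\le\frac{2L}{\lambda_{\min}}+2M+\frac{2C}{M}E[t\wedge T_L].$$
Take $M$ large and let $t\to\infty$. $\square$

**Remark 4.1:** Parts (a) and (b) identify $\Gamma(z_0)$ as the best bound valid for all covariances and all initial errors of size $z_0$. For $z_0=0$, parts (a) and (c) show that it is also the exact threshold along every individual sequence of covariances with $\ln(\operatorname{Tr}R/\lambda_{\min})=o(S)$ and $S\to\infty$.

### C. The Transition at the LMLS Bound

Consider LMLS with $\alpha\sigma^2<1$, and write $\Gamma=\Gamma(0)=\Psi(z_*)$. Let $e=e_a+n$, where $e_a\sim N(0,z_*)$ and $n\sim N(0,\sigma^2)$ are independent. Define
$$\beta=\Gamma h_U(z_*),\quad a=\frac{\beta|\Psi''(z_*)|}{2},\quad \nu=E\big[(\Gamma^2g(e)^2-2\Gamma e_ag(e))^2\big],\quad c_*=\frac{8\beta^{3/2}}{3\nu\sqrt a}. \tag{11}$$
These positive numbers depend only on $\alpha$ and $\sigma$.

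For $b\in\mathbb R$, let $\mathcal T_b$ be the passage time from $-\infty$ to $+\infty$ of the diffusion
$$dY=(aY^2-\beta b)\,dt+\sqrt\nu\,dW, \tag{12}$$
where $W$ is a standard Brownian motion. Precisely, $\mathcal T_b$ is the limit in law of the stochastically increasing passage times from $-M$ to $M$. Equation (12) is the classical noisy saddle-node [12]. The standard formula for mean passage times gives
$$E[\mathcal T_b]=\sqrt{\frac{2\pi}{a\nu}}\int_0^\infty u^{-1/2}\exp\Big(\frac{2\beta bu-au^3/6}{\nu}\Big)du<\infty.$$

**Theorem 2:** *Fix $K\ge1$ and $L>z_*$. There is $c_0>0$ with the following property. Let $p\to\infty$ along any sequence of LMLS filters with $\lambda_{\max}/\lambda_{\min}\le K$, $\zeta_0\le c_0$ and $\gamma=\Gamma-\delta_p$.*

*(a) If $p^{2/3}\delta_p\to b\in\mathbb R$, then $T_L/p^{4/3}$ converges in law to $\mathcal T_b$.*

*(b) If $\delta_p\to0$ and $p^{2/3}\delta_p\to\infty$, then*
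$$\frac{\ln(T_L/p^{4/3})}{p\,\delta_p^{3/2}}\longrightarrow c_*\qquad\text{in probability.}$$

The proof is in Appendix B. The constant $c_*$ is the Kramers barrier exponent of (12). The main step is to show that the $p$-dimensional filter reduces to one variable, whatever its spectrum, over the whole lifetime.

**Remark 4.2:** Let a horizon $T=T(p)$ satisfy $T/p^{4/3}\to\infty$ and $\ln T=o(p)$. Part (b) locates the step-size limit for that horizon at
$$\mu\operatorname{Tr}R=\Gamma-(1+o(1))\left(\frac{\ln(T/p^{4/3})}{c_*\,p}\right)^{2/3}. \tag{13}$$
If the factor $1+o(1)$ is replaced by a constant greater than one, then $P(T_L>T)\to1$. If it is replaced by a constant in $(0,1)$, then $P(T_L>T)\to0$.

## V. Comparison with the Conventional Algorithms

### A. Mean-Square Stability

For LMS, the criterion below is classical [6]. Comparing an asymptotically linear recursion with its linear part is also a known device; see [11].

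**Theorem 3:** *Suppose $g(e)-e$ is bounded, as it is for LMS and for LMLS with any $\alpha$. For every $p$, $R$ and $w_0$, the sequence $E\|v_t\|^2$ is bounded if*
$$\mu\lambda_{\max}<1\quad\text{and}\quad\sum_i\frac{\mu\lambda_i}{1-\mu\lambda_i}<2. \tag{14}$$
*Otherwise it tends to infinity.*

*Proof:* Constants in this proof may depend on $R$. Write $v_{t+1}=B_tv_t+\xi_t$, where $B_t=I-\mu x_tx_t^T$ and $\xi_t=\mu x_t(e_t-g(e_t)-n_t)$. Then $E_t\|\xi_t\|^2\le C$.

On diagonal matrices, the map $\Sigma\mapsto E[B_t\Sigma B_t]$ acts through
$$H=\operatorname{diag}(1-2\mu\lambda_i+2\mu^2\lambda_i^2)+\mu^2\lambda\lambda^T,\qquad\lambda=(\lambda_1,\dots,\lambda_p)^T.$$
This symmetric matrix has positive entries. Its Perron root $\varrho$ is less than one exactly when $I-H$ is positive definite, which is equivalent to (14). The Perron vector defines a norm $|v|=\|v\|_\Sigma$ with $E|B_tv|^2=\varrho|v|^2$. By Minkowski's inequality,
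$$\Big|(E|v_{t+1}|^2)^{1/2}-\sqrt\varrho\,(E|v_t|^2)^{1/2}\Big|\le C. \tag{15}$$
This proves boundedness when $\varrho<1$.

A large noise sample takes $v_{t+1}$ outside any prescribed ball. The probability of this is bounded below, uniformly for $v_t$ in a bounded set. If $\varrho>1$, apply (15) conditionally on $|v_1|>2C/(\sqrt\varrho-1)$. It gives exponential growth.

Let $\varrho=1$. For $v\ne0$, the variable $|B_tv|$ is not constant. Jensen's inequality and compactness of the sphere give $E|B_tv|\le\varrho_1|v|$ with $\varrho_1<1$. Hence
$$E_t|v_{t+1}|\le\varrho_1|v_t|+C,\qquad E_t|v_{t+1}|^2\ge|v_t|^2-C|v_t|.$$
Put $f(v)=(|v|^2-M|v|)_+$ with $M$ large. If $|v_t|\ge M$, then
$$E_tf(v_{t+1})-f(v_t)\ge\big(M(1-\varrho_1)-C\big)|v_t|-MC\ge1.$$
If $|v_t|<M$, then $f(v_t)=0$, while the large-noise event gives $E_tf(v_{t+1})\ge c$. Therefore $E|v_t|^2\ge Ef(v_t)\ge ct$. $\square$

### B. Lifetimes

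Condition (14) forces $\gamma<2$. The logarithmic cost thus does not enlarge the mean-square stability region, and the extension proposed in [1] holds in the sense of lifetimes.

Suppose $\rho<1$ and $2<\gamma<\Gamma(z_0)$, and take a long filter with bounded eigenvalue spread. By Theorem 1, LMS exceeds any fixed level in $O(p)$ expected steps. LMLS stays below $z_1$ for $e^{\Theta(p)}$ steps, the same scale as a mean-square stable LMS filter. Its second moment still diverges, by Theorem 3.

LMF can also operate at $\gamma>2$, provided $\gamma<1/(10\rho)$, but its lifetime is only $e^{\Theta(p^{1/3})}$. Relative to LMF, the logarithmic cost enlarges the step-size range and raises the order of the exponent from $p^{1/3}$ to $p$.

## VI. Numerical Examples

The following values are evaluations of the formulas above.

*Scenario 1 (the noise level used in [1]):* Let $\alpha=1$ and $\sigma^2=0.01$. For $R=I$, condition (14) reads $\gamma<2p/(p+2)$ for both LMS and LMLS. For long LMLS filters, (6) gives $11.02<\Gamma(0)<18.34$. With initial excess error $z_0=0.04$, it gives $3.12<\Gamma(z_0)<5.01$. For $z_0\ge0.99$, $\Gamma(z_0)=2$.

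*Scenario 2 (low noise):* Let $\alpha=1$ and $\sigma\to0$. Then $\Gamma\sim1/(10\sigma^2)$, which is where the two roots of the approximate steady-state formula of [1] merge. On the scale $z\asymp\sigma^2$, the rescaled $h_G$, $h_U$ and their derivatives converge to the LMF expressions. Lemma 2 and Gaussian moments then give
$$z_*\sim\sigma^2,\qquad\beta\sim12\sigma^4,\qquad a\sim0.3\,\sigma^{-2},\qquad\nu\sim25.248\,\sigma^4.$$
The exponent in Theorem 2(b) is therefore approximately $0.253\,p\,(1-\gamma/\Gamma)^{3/2}$.

## VII. Concluding Remarks

The LMLS algorithm has two stability limits. Its second moment is bounded exactly when that of LMS is. Individual runs of a long filter remain bounded for exponentially long times up to the threshold (5), which can be arbitrarily larger, and (13) gives the finite-horizon correction. The proofs use independent Gaussian regressors and Gaussian noise. They do not cover tapped delay lines or impulsive noise, and Theorem 2 further requires bounded eigenvalue spread and a small initial error.

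## Appendix A: Proof of Lemma 3

It suffices to prove (9) with $C\varepsilon$ in place of $\varepsilon$. Choose the constant $c$ of the lemma small and its constant $C$ large. The claim is then trivial unless $1/S\le\varepsilon$ and $T\le e^{c'S}$, where $c'$ is as small as we wish. We assume both. In particular, $1/r\le\varepsilon$.

Put $k(u)=2\operatorname{Tr}(\Sigma Re^{-2uR})$. This function is nonincreasing, with $k(0)\le2/r_2$ and $\int_0^\infty k\le1$. By (8), the sum in (9) equals
$$v_0^T\Sigma e^{-2uR}v_0+\int_0^uk(u-y)\Phi(\zeta(y))\,dy. \tag{16}$$
For $u\le\tau_{T_L}$, this expression is bounded and $C/r$-Lipschitz. We may therefore restrict attention to $u=\tau_t$.

*Weights.* Fix an integer $0\le U\le CT+1$. Consider the indices $j<T\wedge T_L$ with $\tau_{j+1}\le U$. Whether $j$ is such an index is known before $(x_j,n_j)$ is drawn. So are the quantities
$$\Delta_j=\tau_{j+1}-\tau_j,\qquad A_{j+1}=\Sigma e^{-2(U-\tau_{j+1})R},$$
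$$\ell_j=\max_i\lambda_ie^{-(U-\tau_{j+1})\lambda_i},\qquad b_j=\operatorname{Tr}(RA_{j+1})=\tfrac12k(U-\tau_{j+1}).$$
Set $A_0=\Sigma e^{-2UR}$. Since $\Delta_j\in[c,C]$, $\ell_j\le\min\{1/r,1/(U-\tau_{j+1})\}$ and $b_j\le1/r_2$,
$$\sum_jb_j\le C,\qquad\sum_j(\ell_j^2+b_j^2)\le C/r. \tag{17}$$

*Fluctuations.* Let
$$D_j=\|v_{j+1}\|_{A_{j+1}}^2-\|v_j\|_{A_{j+1}}^2=-2\gamma g(e_j)x_j^TA_{j+1}v_j+\gamma^2g(e_j)^2x_j^TA_{j+1}x_j.$$
Given the past, $x_j^TA_{j+1}v_j$ is Gaussian with variance at most $L\ell_j^2$. The form $x_j^TA_{j+1}x_j$ is a weighted sum of squared standard Gaussians, with mean $b_j$ and weights at most $\ell_j^2$. By [14, Lemma 1], it exceeds $2b_j+3\ell_j^2y$ with probability at most $e^{-y}$. Consequently,
$$W_j=1+e_j^2+\frac{(x_j^TA_{j+1}v_j)^2+(x_j^TA_{j+1}x_j-2b_j)_+}{\ell_j^2}$$
exceeds $y$ with conditional probability at most $Ce^{-cy}$. By Assumption 2,
$$|D_j|\le C\big(\ell_jW_j^{(m+1)/2}+b_jW_j^m+\ell_j^2W_j^{m+1}\big). \tag{18}$$

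Let $\tilde D_j=D_j\mathbf 1\{W_j\le S\}$. Because $r\ge S^{(m+1)/2}$ and $r_2\ge S^m$, (18) gives $|\tilde D_j|\le CW_j/S$. For $|\theta|\le cS$, Taylor's formula and (18) now yield
$$E_je^{\theta\tilde D_j}\le1+\theta E_j\tilde D_j+\theta^2E_j\big[D_j^2e^{C|\theta|W_j/S}\big]\le\exp\big(\theta E_j\tilde D_j+C\theta^2(\ell_j^2+b_j^2)\big).$$
Apply the maximal inequality to the resulting exponential supermartingales, with $\theta=\pm cS\varepsilon$. By (17) and $S\le r$, all partial sums of $\tilde D_j-E_j\tilde D_j$ have modulus at most $\varepsilon$, except with probability $2e^{-cS\varepsilon^2}$.

The probability that some $W_j$ exceeds $S$ is at most $CTe^{-cS}$. Also,
$$\sum_j|E_j(D_j-\tilde D_j)|\le CTe^{-cS}\le C/S\le C\varepsilon.$$
Take a union bound over $U$. Outside an event of probability $CT^2e^{-cS\varepsilon^2}$, all partial sums of $D_j-E_jD_j$ are $O(\varepsilon)$, for every $U$.

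*Drift.* We have $v_j^TR^2A_{j+1}v_j\le L\ell_j^2$ and $\gamma^2h_U(\zeta_j)=2\Delta_j\Phi(\zeta_j)$. Thus (4) gives
$$E_jD_j=-2\Delta_jv_j^TRA_{j+1}v_j+\Delta_j\Phi(\zeta_j)k(U-\tau_{j+1})+O(\ell_j^2).$$
Since $A_j=A_{j+1}e^{-2\Delta_jR}$,
$$v_j^T(A_{j+1}-A_j)v_j=2\Delta_jv_j^TRA_{j+1}v_j+O(\ell_j^2).$$
The first terms cancel. Summing over $j<t$, with $U=\lceil\tau_t\rceil$, we obtain
$$\|v_t\|_{A_t}^2=v_0^T\Sigma e^{-2UR}v_0+\sum_{j<t}\Delta_j\Phi(\zeta_j)k(U-\tau_{j+1})+O(\varepsilon).$$
The kernel $k$ has total variation at most $2/r$, and the mesh is bounded. The right side therefore differs from (16) at $u=\tau_t$ by $O(\varepsilon)$. In particular it is bounded, even when $t=T_L$. Finally, $e^{-2/r}\Sigma\preceq A_t\preceq\Sigma$, so replacing $A_t$ by $\Sigma$ costs $O(1/r)$. $\square$

## Appendix B: Proof of Theorem 2

Constants may now depend on $K$. We have $S=r\ge p/K$ and $1/K\le p\lambda_i\le K$. Write $\delta=\delta_p$. Set $\omega=p^{-1/3}$ in case (a) and $\omega=(\beta\delta/a)^{1/2}$ in case (b). Define
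$$N=p\omega^3,\quad V=\frac{8a}{3\nu},\quad\varepsilon=\omega^{5/4},\quad T=\lceil p^2e^{(V+1)N}\rceil,\quad y_t=\frac{\|v_t\|^2/p-z_*}{\omega}.$$
In both cases $\omega\to0$ and $|\delta|\le C\omega^2$. Moreover,
$$\omega^2\ll\varepsilon\ll\omega,\qquad p\varepsilon^2\gg N+\ln p.$$

### A. Reduction to One Variable

We construct stopping times $t_1\le t_2$ such that, with probability tending to one,
$$t_1=o(p/\omega),\qquad y_{t_1}\le-\sqrt\varepsilon/(2\omega), \tag{19}$$
$$|\zeta_t-z_*-\omega y_t|\le C\varepsilon,\quad|\omega y_t|\le C\sqrt\varepsilon\qquad(t_1\le t\le t_2\wedge T), \tag{20}$$
$$t_2\wedge T\le T_L\wedge T\le t_2+o(p/\omega). \tag{21}$$

Apply Lemma 3 with $\Sigma=R$ and with $\Sigma=\lambda_{\min}I$. Both conclusions hold with probability tending to one. We work on this event, for $u\le\tau_{T\wedge T_L}$. In this subsection $s=u/p$, and a dot denotes $d/ds$. Then
$$\zeta=\sum_i\lambda_iq_i+F+O(\varepsilon),\qquad\frac{\|v\|^2}{p}=\frac1p\sum_iq_i+O(\varepsilon+e^{-cs}), \tag{22}$$
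where $0\le F\le c_0e^{-cs}$.

Since $\Phi(z)-z=h_U(\gamma-\Psi)/(2h_G)$, Lemma 2 gives, on bounded intervals,
$$c(z-z_*)^2-C|\delta|\le\Phi(z)-z\le C(z-z_*)^2+C|\delta|.$$
Let $q_+=\max_iq_i$ and $q_-=\min_iq_i$. By (8), (22) and Lemma 1, almost everywhere,
$$\dot q_+\le C_1\big[(q_+-z_*)^2+\varepsilon+c_0e^{-cs}\big],\qquad\dot q_-\ge c_1(q_--z_*)^2-C_1\varepsilon. \tag{23}$$
Next write $\Phi(\zeta)-q_i=(X-q_i)+(\Phi(\zeta)-X)$, where $X=\sum_i\lambda_iq_i$ lies in $[q_-,q_+]$. This gives
$$\dot q_+-\dot q_-\le-c(q_+-q_-)+C\big[(\zeta-z_*)^2+\varepsilon+e^{-cs}\big]. \tag{24}$$

*Approach to $z_*$.* Put $B(s)=(z_*^{-1}+4C_1s)^{-1}$, so that $\dot B=-4C_1B^2$. Define $s_1\asymp\varepsilon^{-1/2}$ by $B(s_1)=\sqrt\varepsilon$. Choose $c_0<(L-z_*)/2$ so small that $c_0e^{-cs}\le B(s)^2$ for all $s\ge0$. Comparison in (23) gives
$$q_+\le z_*-B(s)\quad(s\le s_1),\qquad q_-\ge z_*-\frac1{c_1s}-\sqrt{C_1\varepsilon/c_1}\quad(s>0).$$
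In particular, no exit occurs by time $s_1$. For $s\ge s_1/2$ we have $q_-\ge z_*-C_2\sqrt\varepsilon$, where we choose $C_2^2\ge2C_1/c_1$.

Let $t_1$ be the first $t$ with $\tau_t\ge ps_1$. Let $t_2$ be the first $t\ge t_1$ with $\omega y_t\ge2C_2\sqrt\varepsilon$. Each $q_i$ moves by $O(1/p)$ per iteration, and $p/\sqrt\varepsilon=o(p/\omega)$. Hence (22) gives (19).

*Equalization of the modes.* From $s_1/2$ until $q_+$ first reaches $z_*+4C_2\sqrt\varepsilon$, the bracket in (24) is $O(\varepsilon)$. On the part of this interval after $s_1$, it follows that
$$q_+-q_-\le C\varepsilon+Ce^{-cs_1/2}\le C\varepsilon.$$
By (22), both $\zeta$ and $\|v\|^2/p$ are then within $C\varepsilon$ of every $q_i$. Thus $t_2$ occurs before $q_+$ can reach that level. This proves (20) and excludes exit up to $t_2\wedge T$.

*Departure.* At time $t_2$ we have $q_-\ge z_*+C_2\sqrt\varepsilon$. From then on, (23) gives $\dot q_-\ge(c_1/2)(q_--z_*)^2$. Since $q_-\le\Phi(L)$, this can continue for at most $Cp/\sqrt\varepsilon$ iterations. This proves (21).

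### B. Increments

From now on, stop the process at $t_2\wedge T$ or at the first violation of (20), whichever comes first. A violation has probability $o(1)$. Before stopping, $y_{t+1}-y_t=D_t/(p\omega)$, where
$$D_t=-2\gamma g(e_t)x_t^Tv_t+\gamma^2g(e_t)^2\|x_t\|^2.$$
Every fixed conditional moment of $D_t$ is bounded. Also $\|x_t\|^2\to1$ in every $L^k$ with $k<\infty$, and $\zeta_t\to z_*$ uniformly by (20). Hence $E_t[D_t^2]=\nu+o(1)$.

Expand (10) at $z_*$. Its last term is $O(1/p)=o(\omega^2)$, and $\zeta_t-z_*=\omega(y_t+o(1))$. With $h=\omega/p$ and $\Delta y=y_{t+1}-y_t$, we obtain, uniformly before stopping,
$$E_t[\Delta y]=h\Big(ay_t^2-\frac{\beta\delta}{\omega^2}+o(1)(1+y_t^2)\Big),\qquad E_t[(\Delta y)^2]=\frac hN\big(\nu+o(1)\big). \tag{25}$$

### C. Part (a)

Here $N=1$, $h=p^{-4/3}$, $\delta/\omega^2\to b$ and $E_t[(\Delta y)^4]=O(h^2)$. In particular, the largest increment over $O(1/h)$ steps tends to zero in probability. By (25) and Taylor's formula, there is $M_0$ such that, for large $p$,
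$$E_t[\arctan y_{t+1}]-\arctan y_t\ge ah/2\qquad\text{whenever }|y_t|\ge M_0. \tag{26}$$
Fix $M>M_0$, and divide the passage into three parts.

*Entrance.* By (19), $y_{t_1}\to-\infty$. Apply optional stopping in (26) until $y_t\ge-M$, capping the duration at $\lceil1/h\rceil$ steps. The expected capped duration is at most $(C/M+o(1))/h$. If $-M$ is reached within this time, the landing point is $-M+o(1)$ in probability.

*Crossing.* We use the martingale diffusion approximation [15, Ch. 7, Thm. 4.1] in the following localized form. Suppose an adapted sequence has conditional increment mean $h(f(y)+o(1))$, second moment $h(\nu+o(1))$ and fourth moment $o(h)$, locally uniformly, with $f$ locally Lipschitz. If its starting points converge, then on the time scale $1/h$ it converges in law, up to exit from bounded intervals, to $dY=f(Y)dt+\sqrt\nu\,dW$. The Markov property is not required.

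By (25), this applies with $f(y)=ay^2-\beta b$. The limit cannot escape to $-\infty$. Its passage time to $M$ is an almost surely continuous functional of the path, because $\nu>0$. Thus $h$ times the duration of the crossing converges in law to the passage time of (12) from $-M$ to $M$.

*Exit.* Once $y_t\ge M$, consider $\pi/2-\arctan y_t$ until stopping or a return below $M_0$. By (26), it is a nonnegative supermartingale that starts below $1/M$ and has drift at most $-ah/2$. The return probability is therefore at most $C/M$, and the expected duration is at most $C/(Mh)$.

Let $p\to\infty$ and then $M\to\infty$. Since $hT\to\infty$, we find that $h(t_2-t_1)$ converges in law to $\mathcal T_b$. Equations (19) and (21) give part (a).

### D. Part (b)

Now $\beta\delta/\omega^2=a$, $N\to\infty$ and $N=o(p)$. For a fixed smooth, compactly supported $\theta\ge0$, put
$$\Theta(y)=\int_{-\infty}^y\theta,\qquad G(y)=\int_{-\infty}^y\frac{e^{N\Theta(x)}}{1+x^2}\,dx.$$
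Then $G''=G'(N\theta+O(1))$ and $|G'''(y+x)|\le CN^2G'(y)e^{CN|x|}$.

We bound the third-order Taylor remainder of $G(y_{t+1})$. On $\{\|x_t\|^2\le2\}$ we have $|D_t|\le C((x_t^Tv_t)^2+n_t^2)$, and $N|\Delta y|=\omega^2|D_t|$. The expected remainder on this event is therefore at most
$$CN^2(p\omega)^{-3}G'(y_t)=Ch\omega^2G'(y_t).$$
The complementary event has probability at most $e^{-cp}$, by [14, Lemma 1]. Its contribution is $o(h)$, by the global bound $|G'''|\le CN^2e^{CN}$ and the Cauchy–Schwarz inequality. Thus (25) gives, uniformly before stopping,
$$E_tG(y_{t+1})-G(y_t)=he^{N\Theta(y_t)}\left(\frac{a(y_t^2-1)+\nu\theta(y_t)/2}{1+y_t^2}+o(1)\right). \tag{27}$$
Let $\theta_*(y)=(2a/\nu)(1-y^2)$, so that $\int_{-1}^1\theta_*=V$. Fix a small $\kappa>0$.

*Upper bound.* Choose $\theta>\theta_*$ on $[-1,1]$ with $\int\theta\le V+\kappa$. The right side of (27) is then at least $ch$, while $0\le G\le\pi e^{N(V+\kappa)}$. The expected time from $t_1$ to stopping is at most $Ch^{-1}e^{N(V+\kappa)}$. Markov's inequality, (19) and (21) give $T_L\le h^{-1}e^{N(V+2\kappa)}<T$ with probability tending to one.

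*Lower bound.* Choose $y_*<1$ close to one, and $\theta$ supported in $(-y_*,y_*)$, such that $\theta<\theta_*$ on $[-y_*,y_*]$ and $\int\theta\ge V-\kappa$. The right side of (27) is negative on $[-y_*,y_*]$ and at most $Ch$ to the left of this interval. Furthermore, $G(y_{t_1})\le\pi$ and $G(y_*)\ge ce^{N(V-\kappa)}$. By optional stopping, the probability of reaching $y_*$ within $t$ steps after $t_1$ is at most
$$C(1+ht)e^{-N(V-\kappa)}+o(1).$$
The level $y_*$ is reached no later than $t_2$. Hence $T_L\ge h^{-1}e^{N(V-2\kappa)}$ with probability tending to one.

Since $\kappa$ is arbitrary, $\ln(hT_L)/N\to V$ in probability. Finally, $h^{-1}=p^{4/3}N^{-1/3}$ and $NV=c_*p\delta^{3/2}$, which proves part (b). $\square$
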